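# Sparse regression with a fixed fraction of leverage points: minimax rates in the mean-shift model

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper determines how accurately an $s$-sparse regression vector in $\mathbb R^p$ can be estimated in the mean-shift model when a fixed fraction of the $n$ observations have arbitrary covariates and arbitrary shifts. The contamination may depend on all the covariates but not on the errors. Outliers need not be separated from good points. Let $d=s\log(n+p)=o(n)$ and $p\ge\max(n,s^2)$, and let the clean covariates be sub-Gaussian, well conditioned and uniformly non-lattice. For any fixed fraction in $(0,1/2)$, the minimax rate is $\{\log(n/d)\}^{-1/2}$ for normal errors, $\{\log(n/d)\}^{-1}$ for Student errors, $(d/n)^{1/3}$ for Laplace errors and $d/n$ for exponential errors. For a fraction in $(0,1/4)$ and any known bounded error density of positive Sobolev smoothness, consistency is possible if and only if the characteristic function has unbounded support. A weighted thresholding algorithm attains the four rates in polynomial time without knowing the error law, provided the fraction is below a small constant, $s\ge\log(n+p)$ and $sd\log n=o(n)$. Under these conditions, unknown bounded heteroscedasticity leaves the Laplace rate unchanged. For normal errors it makes consistency impossible.

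## 1 Introduction

The mean-shift model gives each outlying observation its own unknown shift. It underlies the penalized procedures of She and Owen (2011) and Kong, Bondell and Wu (2018). Li, Kong, Jiang and Tu (2023) proposed a weighted Huber-LASSO that is meant to resist outlying covariates as well. With $q$ outliers and finite error variance, their error bound has order $\{(s+q)\log(n+p)/n\}^{1/2}$. Their simulations shift the responses or covariates of 10% to 30% of the sample, and at such fractions this bound does not tend to zero. Neither does the sharper bound of Dalalyan and Thompson (2019) for outlying responses. Insolia et al. (2022) obtained an oracle property with outlying covariates, but under a separation condition that makes the outliers identifiable. Li et al. close by noting that many moderate outliers remain hard to detect. We ask what can be learned about the coefficients without detecting them.

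The answer is known for several neighbouring models. If outliers may also depend on the errors, a fixed fraction of them rules out consistency (Gao, 2020). Polynomial-time methods for contaminated covariates accordingly have a non-vanishing error term (Balakrishnan et al., 2017; Liu et al., 2020; Sasai and Fujisawa, 2022; Liu and Novikov, 2024). If the covariates are clean and the shifts are independent of them, the usual rate is attainable (Suggala et al., 2019; d'Orsi et al., 2021). Diakonikolas, Gao, Kane, Pensia and Xie (2026) obtained consistency when the covariates are clean and a random subset of responses is replaced, and gave evidence of a computational barrier.

The closest results concern location. Kotekal and Gao (2025), following the Fourier approach of Cai and Jin (2010), found the rate $(\log n)^{-1/2}$ for a normal mean under a fixed fraction of shifts. Diakonikolas, Iakovidis, Kane and Pittas (2025) gave an efficient multivariate estimator. Diakonikolas, Iakovidis, Kane and Liu (2026) gave qualitatively matching sample size bounds for general known distributions.

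We treat high-dimensional regression with arbitrary leverage points. Let $\phi$ be the characteristic function of the errors. For a fixed fraction below $1/4$, under the conditions of Corollary 1, the minimax rate is $1/T_n$, where
$$\int_{|u|\ge T_n}|\phi(u)|^2\,du=\frac{s\log(n+p)}{n}.$$
The rate is therefore set by the smoothness of the error density, and no moment of the errors is needed. The lower bound uses no outlying covariates, so arbitrary leverage does not worsen the minimax rate. For small fractions and $n$ somewhat larger than $s^2\log p$, we also give a polynomial-time estimator that adapts to the standard error laws and needs no initial estimate.

Section 2 describes the model and the estimators. Section 3 states the minimax rates, the guarantee for the algorithm, and the results for heteroscedastic errors. Section 4 concludes, and the proofs are in Appendix A.

## 2 Methodology

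Let $x_1^\circ,\ldots,x_n^\circ\in\mathbb R^p$ be the clean covariates. We observe $(x_i,y_i)$ with
$$y_i=x_i^\top\beta^*+\gamma_i+\varepsilon_i,\qquad (x_i,\gamma_i)=(x_i^\circ,0)\ \text{ for } i\notin\mathcal O,\qquad|\mathcal O|\le\tau n. \tag{2.1}$$
The outlier set $\mathcal O$ and the pairs $(x_i,\gamma_i)$ on it are arbitrary, but they are fixed before the errors are drawn. Adding a vector $b_i$ to the covariates while keeping the response corresponds to $\gamma_i=-b_i^\top\beta^*$. Thus (2.1) contains all three contamination schemes in the homogeneous simulations of Li et al.

Write $L=\log(n+p)$, $d=sL$ and $\mathcal B=\{\beta:\|\beta\|_0\le s,\ \|\beta\|_2\le n\}$. Fourier transforms are $\hat g(u)=\int e^{\mathrm iuy}g(y)\,dy$. The errors have density $f$, and $\phi=\hat f$.

Suppose first that $f$ is known. For an even probability density $\omega$, let $g$ have Fourier transform $2\pi\omega/\bar\phi$. Parseval's identity gives
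$$\mathbb E\,g(\varepsilon+z)=G(z):=\int\omega(u)\cos(uz)\,du. \tag{2.2}$$
Since $|G|\le1=G(0)$, an outlier contributes at most one in expectation, however large $g$ is. If $\omega$ lives on frequencies of order $T$, then $G$ resolves shifts of size $1/T$. For a fine net $\mathcal N$ of $\mathcal B$, define
$$\widetilde\beta=\mathop{\arg\max}_{\beta\in\mathcal N}\ \frac1n\sum_{i=1}^n g(y_i-x_i^\top\beta). \tag{2.3}$$
Fix a smooth even $\chi$ with $0\le\chi\le1$, equal to one on $[-1,1]$ and zero outside $[-2,2]$. We use two choices of $\omega$:
$$\omega_A(u)\propto\{1-\chi(2u/T)\}|\phi(u)|^2,\qquad \omega_B(u)=T^{-1}(1-|u|/T)_+ .$$
The first makes $g$ a multiple of the high-frequency part of $f$. The second makes $g$ a deconvolution kernel (Stefanski and Carroll, 1990).

**Computational algorithm:** The search in (2.3) takes exponential time and requires $f$. Our second estimator raises the frequency gradually and learns what it needs about $f$ from the residuals. For a small constant $\eta$, put
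$$\Psi(t)=e^{\mathrm it}\Big\{\frac{\sin(\eta t/2)}{\eta t/2}\Big\}^2=\int_{-1}^1(1-|h|)\,e^{\mathrm it(1+\eta h)}\,dh,\qquad v_T=\min(1,1/T).$$
On a block $I$ of $m$ observations, leverage is controlled by weights $w_i\in[0,1]$. They are any solution, together with a symmetric matrix $D$, of
$$\begin{gathered}w_i=0\ \text{ if }\|x_i\|_\infty>3\sqrt L,\qquad \sum_{i\in I}(1-w_i)\le2\tau m,\\ \frac1m\sum_{i\in I}w_ix_ix_i^\top\preceq\Sigma_0+D,\qquad \max_{j,l}|D_{jl}|\le\zeta/s .\end{gathered}\tag{2.4}$$
We set $w=0$ if there is no solution. Let $H_k$ keep the $k$ entries of a vector that are largest in absolute value.

> **Algorithm 1.** Put the observations in random order. Set $\beta=0$, $T=\Lambda/n$ and $m=m_0$. While at least $2m$ unused observations remain, perform the following round.
>
> 1. Take the next two blocks $I'$ and $I$, each of size $m$. Put $r_i=y_i-x_i^\top\beta$ and $\theta=\Lambda^{-1}(v_Td/m)^{1/2}$. If $mv_T<d$, double $m$ and end the round.
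> 2. [Calibrate] Let $\widehat F(\mu)=m^{-1}\sum_{i\in I'}\Psi\{T(r_i+\mu)\}$. Find $\hat\mu$ with $|\widehat F(\hat\mu)|\ge\sup|\widehat F|-\eta\theta/10$, and put $\hat c=\widehat F(\hat\mu)$. If $|\hat c|<\theta$, double $m$ and end the round.
> 3. [Update $w$] Solve (2.4) on $I$.
> 4. [Update $\beta$] Put $U_i=T^{-1}\operatorname{Im}\big[\Psi\{T(r_i+\hat\mu)\}/\hat c\big]$. Set
> $$\beta\leftarrow H_k\Big(\beta+\frac1m\sum_{i\in I}w_iU_ix_i\Big),\qquad T\leftarrow(1+\eta)T.$$
>
> Output $\widehat\beta=\beta$.

**Remark 1.** The algorithm runs in polynomial time. There are at most $n$ rounds, and (2.4) is a semidefinite program whose solution to inverse polynomial accuracy changes only constants. In Step 2 we have $\theta\ge1/n$, the function $\widehat F$ is $2T$-Lipschitz, and $|\Psi(t)|\le4/(\eta t)^2$. A grid of polynomial size around the points $-r_i$ therefore suffices.

Several ingredients are borrowed. Trigonometric regression criteria go back to Chambers and Heathcote (1981). Weighting by the covariates alone follows Pensia, Jog and Loh (2020), and (2.4) is a version of the sparse relaxation used by Balakrishnan et al. (2017). Thresholding at an enlarged level follows Jain, Tewari and Kar (2014). Coarse-to-fine phase estimation is familiar from sparse Fourier algorithms (Hassanieh et al., 2012).

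**Selection of tuning parameters:** Let $\Sigma$ be the clean covariance, scaled so that $\kappa I\preceq\Sigma\preceq I$. Choose $\zeta\in[\tau\log(1/\tau),1]$ and $\Sigma_0$ with $\Sigma\preceq\Sigma_0\preceq\Sigma+\zeta I$. The choice $\Sigma_0=I$, $\zeta=1$ needs no knowledge of $\Sigma$. Then put
$$\eta=\kappa/100,\qquad k=s+\lceil s/\eta^2\rceil,\qquad\Lambda=\sqrt{\tau\zeta},\qquad m_0=\lceil C_0(d/\Lambda^2+sd/\zeta^2)\rceil, \tag{2.5}$$
where $C_0$ is a large constant. Both $s$ and $\tau$ need only be upper bounds.

## 3 Theoretical results

### 3.1 Minimax rates

We use the following conditions.

C1. The $x_i^\circ$ are i.i.d. with mean zero and covariance $\Sigma\succeq\kappa I$, and $\mathbb E\exp\{(\xi^\top x_i^\circ)^2\}\le2$ for every unit vector $\xi$. Also $\beta^*\in\mathcal B$.

C2. The contamination may depend on $\beta^*$, on all the clean covariates and on extra randomness. The errors are independent of all of these, and are i.i.d. with density $f\le1$.

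C3. For some $\alpha\in(0,2]$, $\int|u|^\alpha|\phi(u)|^2du<\infty$. For all $\xi$, $|\mathbb E\exp(\mathrm i\xi^\top x_i^\circ)|\le\varrho(\|\xi\|_2)$, where $\varrho\le1$ is a fixed function that decreases to zero.

**Remark 2.** The numerical bounds in C1 and C2 fix the units of $x$ and $y$. By Jensen's inequality, C1 gives $\Sigma\preceq(\log2)I$. The errors need not be symmetric or have a mean. C3 holds for every density of bounded variation together with well-conditioned normal covariates. It is not needed for Algorithm 1.

Let $R_n$ be the infimum of the $r$ for which some estimator satisfies $\mathbb P(\|\widehat\beta-\beta^*\|_2>r)\le1/4$ for every $\beta^*\in\mathcal B$ and every contamination. The estimator may know $f$ and the law of $x^\circ$. Define
$$\mathcal E(T)=\int_{|u|\ge T}|\phi|^2,\qquad\mathcal E_1(T)=\int_{|u|\ge T}(|\phi|^2+|\phi'|^2),\qquad\phi_T=\min_{|u|\le T}|\phi(u)|.$$
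We put $\mathcal E_1(T)=\infty$ unless $\phi$ is locally absolutely continuous on $\{|u|\ge T\}$.

**Theorem 1.** Suppose C1–C3 hold. There is a constant $C_1$, depending only on $\tau$, $f$ and $\varrho$, with the following property. Assume either

(a) $\tau<1/4$, $\omega=\omega_A$ and $\mathcal E(T)\ge C_1d/n$; or

(b) $\tau<1/2$, $\omega=\omega_B$ and $\min(T\phi_T^2,\phi_T)\ge C_1d/n$.

Then, for a suitable net, $\|\widetilde\beta-\beta^*\|_2\le C_1/T$ with probability at least $1-(n+p)^{-1}$.

**Theorem 2.** Suppose C1 and C2 hold and $0<\tau\le1$. There is $c>0$, depending only on $f$, such that if $s\le cp$, $T\ge1$ and
$$\mathcal E_1(T)\le c\,\tau s\log(p/s)/n,$$
then $R_n\ge c\tau/T$. This holds for every covariate law in C1, even if no covariate is altered.

For explicit rates we use two classes modelled on those of deconvolution (Fan, 1991). In both, $\phi$ has no zeros and is continuously differentiable away from the origin. The limits are as $u\to+\infty$.

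(OS) $\phi(u)=b\,e^{\mathrm iu\mu_0}u^{-\nu}\{1+o(1)\}$ and $\phi'(u)=O(u^{-\nu})$, with $b\ne0$, $\mu_0\in\mathbb R$ and $\nu\ge1$.

(SS) $\phi$ is real, $\phi(u)=\exp[-\{b+o(1)\}u^\nu]$ and $\phi'(u)=O\{\exp(-bu^\nu/2)\}$, with $b,\nu>0$.

**Corollary 1.** Suppose C1–C3 hold with $f$ and $\tau>0$ fixed, $p\ge\max(n,s^2)$ and $d/n\to0$.

(1) If $\tau<1/4$, then $R_n\to0$ if and only if $\phi$ has unbounded support.

(2) If $\tau<1/4$ and $0<\mathcal E_1(BT)\le\mathcal E(T)/2$ for some $B>1$ and all large $T$, then $R_n\asymp1/T_n$, where $\mathcal E(T_n)=d/n$.

(3) If $\tau<1/2$, then $R_n\asymp(d/n)^{1/(2\nu-1)}$ under (OS), and $R_n\asymp\{\log(n/d)\}^{-1/\nu}$ under (SS).

Part (3) gives the following rates.

| Error law | Class | Minimax rate |
|---|---|---|
| Normal | SS, $\nu=2$ | $\{\log(n/d)\}^{-1/2}$ |
| Student, Cauchy, logistic | SS, $\nu=1$ | $\{\log(n/d)\}^{-1}$ |
| Laplace | OS, $\nu=2$ | $(d/n)^{1/3}$ |
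| Gamma with shape $\nu\ge1$ | OS | $(d/n)^{1/(2\nu-1)}$ |
| Exponential | OS, $\nu=1$ | $d/n$ |

In particular, Cauchy errors allow faster estimation than normal errors. By part (1), the density $(1-\cos y)/(\pi y^2)$ allows no consistent estimator.

### 3.2 Non-asymptotic bounds in polynomial time

The algorithm depends on the error law through
$$F_T(z)=\mathbb E\,\Psi\{T(\varepsilon+z)\},\qquad a_T=\sup_z|F_T(z)|,\qquad S(T)=\inf_{0<t\le T}a_t^2/v_t .$$
Let $t_j=(1+\eta)^j\Lambda/n$ be the frequencies it visits.

**Theorem 3.** Suppose C1 and C2 hold and $s\ge L$. There are $\tau_0>0$, $C_0$ and $K$, depending only on $\kappa$, such that the following holds for $0<\tau\le\tau_0$. If
$$8\sum_{j=0}^J\Big\{m_0+\frac{4d}{\Lambda^2S(t_j)}\Big\}\le n, \tag{3.1}$$
then $\|\widehat\beta-\beta^*\|_2\le K\Lambda/t_J$ with probability at least $1-(n+p)^{-1}$. If only responses are shifted, one may take $w_i\equiv1$ and drop the term $sd/\zeta^2$ from $m_0$.

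The algorithm is given neither $f$ nor $J$.

**Corollary 2.** In the setting of Theorem 3, let $f$ be fixed and $m_0\log n=o(n)$. For large $n$, with the same probability,
$$\|\widehat\beta-\beta^*\|_2\lesssim\Lambda\Big(\frac d{\Lambda^2n}\Big)^{1/(2\nu-1)}\ \text{ under (OS)},\qquad \|\widehat\beta-\beta^*\|_2\lesssim\frac{\Lambda}{\{\log(\Lambda^2n/d)\}^{1/\nu}}\ \text{ under (SS)}.$$

For fixed $\tau\le\tau_0$ and $\zeta=1$, these are the minimax rates of Corollary 1(3). The sample size condition is then $s^2L\log n=o(n)$, or $sL\log n=o(n)$ without leverage points. Thresholding $\widehat\beta$ at its error bound selects the true variables whenever every nonzero coefficient exceeds twice that bound in absolute value.

**Remark 3.** The dependence on $\tau$ can also be nearly optimal. Suppose $\Sigma$ is known, and take $\Sigma_0=\Sigma$ and $\zeta=\tau\log(1/\tau)$. Let $p\ge\max(n,s^2)$ and $\tau\ge(d/n)^{1/4}$. For Laplace errors and under (SS), the bounds of Corollary 2 are then within a factor $O(\sqrt{\log(1/\tau)})$ of $R_n$. Up to this factor the Laplace rate is $(\tau d/n)^{1/3}$.

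### 3.3 Heteroscedastic errors

Li et al. also allow the error scale to vary between observations. We model this as follows.

C4. $\varepsilon_i=\sigma_i\tilde\varepsilon_i$, where the $\tilde\varepsilon_i$ satisfy C2. The unknown scales $\sigma_i\in[1,\bar\sigma]$ are arbitrary and are chosen together with the contamination.

The quantities $\phi$, $a_T$ and $S$ now refer to $\tilde\varepsilon$, and $R_n$ includes the worst case over the scales.

**Theorem 4.** Suppose C1 and C4 hold.

(1) Assume $\phi>0$ and $\phi(u)/A\le\phi(\sigma u)\le\phi(u)$ for all $u$ and all $\sigma\in[1,\bar\sigma]$, with $A$ known. Run Algorithm 1 with $\eta=\kappa/(300A^2)$, $\hat\mu=0$ and $\hat c=2A\operatorname{Re}\widehat F(0)$. Then Theorem 3 and Corollary 2 remain true, with constants that also depend on $A$.

(2) Assume $\bar\sigma\tilde\varepsilon$ has the law of $\tilde\varepsilon+Z$, where $Z$ is independent of $\tilde\varepsilon$ and has a density. Then $\inf_nR_n>0$ for every fixed $\tau>0$.

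Laplace errors satisfy (1) with $A=\bar\sigma^2$, so their cube-root rate survives. Normal and Cauchy errors satisfy (2) for every $\bar\sigma>1$. For them, an arbitrarily small fixed range of unknown scales destroys consistency.

## 4 Conclusions

Under the conditions above, the coefficients of the mean-shift model can be estimated consistently with a fixed fraction of arbitrary leverage points, and without identifying them. The reason is that every outlier still carries an error term, which limits how sharply it can distort the distribution of the residuals. Theorems 1 and 2 turn this limit into a minimax rate.

Some questions remain open. Theorem 3 covers only a small constant fraction, whereas Theorem 1(b) covers every fraction below one half. With leverage points, Theorem 3 also needs $n\gtrsim s^2L$. Brennan and Bresler (2020) give evidence for such a requirement under stronger contamination, but we have not proved it necessary here. Finally, our lower bound uses shifts that depend on the covariates, so it does not settle the case of shifts that are independent of them.

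## A Proof of Theorems

The constants $c$ and $C$ may change from line to line. We use two inequalities of Bernstein. First, a sum of independent variables bounded by $b$, with total variance at most $v$, is within $C(\sqrt{vt}+bt)$ of its mean with probability at least $1-2e^{-t}$. Second, if $B$ is the Fourier transform of a finite complex measure on $[-t,t]$, then (Boas, 1954, Chapter 11)
$$\sup|B'|\le t\sup|B|. \tag{A.1}$$
Let $V$ be the Schwartz function with $\widehat V=\chi$, and put $V_T(y)=TV(Ty)$. The function $g_T=f-V_T*f$ has transform $\{1-\chi(u/T)\}\phi(u)$ and is bounded by $1+\|V\|_1$.

**Proof of Theorem 1.** In case (a), $g=2\pi g_{T/2}/N$, where the normalizing constant satisfies $N\ge\mathcal E(T)$. Hence $\|g\|_\infty\le C/N$ and $\|g\|_2^2\le2\pi/N$. In case (b), $\|g\|_\infty\le1/\phi_T$ and $\|g\|_2^2\le2\pi/(T\phi_T^2)$. Since also $\mathcal E\le2\pi$ and $\phi_T\le1$, both cases give
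$$\max(1,\|g\|_\infty,\|g\|_2^2)\le\frac{Cn}{C_1d},\qquad\omega\le n|\phi|^2. \tag{A.2}$$
Let $\tau'=2\tau$ in case (a) and $\tau'=\tau$ in case (b), and put $\delta=(1-2\tau')/7>0$.

For $\Delta=\beta^*-\beta$, define
$$\bar G(\beta)=\mathbb E\,G(\Delta^\top x^\circ)=\int\omega(u)\,\mathbb E\cos(u\Delta^\top x^\circ)\,du.$$
If $\|\Delta\|_2\le r_0$, then (A.2) and $\Sigma\preceq I$ give
$$1-\bar G(\beta)\le\int\omega(u)\min(u^2r_0^2/2,2)\,du\le2nr_0^\alpha\int|u|^\alpha|\phi|^2 .$$
This is at most $\delta$ for $r_0=cn^{-1/\alpha}$. Take for $\mathcal N$ a minimal $r_0$-net of $\mathcal B$, so that $\log|\mathcal N|\le Cd$.

If $\|\Delta\|_2>C_1/T$, then $\bar G(\beta)\le\varrho(C_1/2)$ in case (a), and $\bar G(\beta)\le\int_{-1}^1\varrho(C_1|h|)\,dh$ in case (b). Both bounds are at most $\delta$ for large $C_1$.

Let $Q(\beta)$ be the criterion in (2.3). Given the covariates and shifts, its summands are independent. Their means are $G(\Delta^\top x_i+\gamma_i)$, and their variances are at most $\|g\|_2^2$ because $f\le1$. Apply Bernstein's inequality and a union bound, first to the errors and then to the clean covariates. For large $C_1$, with probability at least $1-(n+p)^{-1}$, every $\beta\in\mathcal N$ satisfies
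$$\Big|Q(\beta)-\frac1n\sum_iG(\Delta^\top x_i+\gamma_i)\Big|\le\delta,\qquad\Big|\frac1n\sum_iG(\Delta^\top x_i^\circ)-\bar G(\beta)\Big|\le\delta .$$
The two averages differ by at most $\tau'$, since $|G|\le1$ in case (a) and $0\le G\le1$ in case (b). The net point closest to $\beta^*$ therefore has $Q\ge1-\tau'-3\delta$. Every net point farther than $C_1/T$ from $\beta^*$ has $Q\le\tau'+3\delta$, which is smaller. ∎

**Proof of Theorem 2.** We construct shifts that remove all information about $\beta^*$ from the frequencies below $T$.

*Step 1: a bound on the kernel.* For some $C_V\ge1$ and all real $y,w$,
$$|V(y-w)-V(y)+wV'(y)|\le\frac{C_Vw^2}{\pi(1+y^2)}. \tag{A.3}$$
For $|w|\le\max(1,|y|/2)$ this follows from Taylor's formula and the decay of $V''$. Otherwise $w^2/(1+y^2)\ge1/5$ and $|w|\le w^2$, so it follows from the boundedness of $V$ and the decay of $V'$.

*Step 2: the shifts.* Put
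$$\lambda=\tau/60,\qquad\varsigma^2=\lambda/(C_VT^2),\qquad r=\varsigma\sqrt\lambda,\qquad q_T(y)=\frac{T}{\pi(1+T^2y^2)}.$$
Thus $r$ is a constant multiple of $\tau/T$. For $z\ne0$, let $P_z$ put mass $\varsigma^2/(z^2+\varsigma^2)$ at $z$ and the remaining mass at $-\varsigma^2/z$. Let $P_0=\delta_0$. Each $P_z$ has mean zero, variance at most $\varsigma^2$, and first absolute moment at most $\min(1,2|z|)$.

Rescaling (A.3) and integrating it against $P_z$ gives $|V_T*(P_z-\delta_0)|\le\lambda q_T$. Therefore
$$M_z=(1-2\lambda)P_z+\big\{\lambda q_T-(1-2\lambda)V_T*(P_z-\delta_0)\big\}+\lambda q_1$$
is a probability measure, the term in braces being nonnegative. Its mass at $z$ is at least $1-2\lambda-z^2/\varsigma^2$.

Let $\|\beta^*\|_2=r$ and $z_i=\beta^{*\top}x_i^\circ$. Keep all covariates, and draw $z_i+\gamma_i$ from $M_{z_i}$, independently over $i$. Then $\mathbb P(\gamma_i\ne0)\le2\lambda+r^2/\varsigma^2=\tau/20$. By Markov's inequality, more than $\tau n$ shifts are nonzero with probability at most $1/20$. Setting all shifts to zero on that event makes the contamination admissible, and changes any probability by at most $1/20$. We analyse the unmodified scheme.

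*Step 3: the information that remains.* Given $x_i$, the response has density $f*M_{z_i}$, and
$$f*M_z-f*M_0=(1-2\lambda)h_z,\qquad h_z=g_T*(P_z-\delta_0).$$
Since $1+(y-w)^2\le2(1+y^2)(1+w^2)$, we have $f*M_0\ge\lambda f*q_1\ge c\lambda/(1+y^2)$, with $c$ depending on $f$. Bounding the Kullback–Leibler divergence by the chi-squared divergence and using Plancherel's theorem,
$$\mathrm{KL}(f*M_z\,\|\,f*M_0)\le\int\frac{h_z^2}{f*M_0}\le\frac C\tau\int\big(|\hat h_z|^2+|\hat h_z'|^2\big)\le\frac C\tau\,\mathcal E_1(T). \tag{A.4}$$
The last step uses $\hat h_z=\{1-\chi(\cdot/T)\}\phi\,(\widehat P_z-1)$, together with $|\widehat P_z-1|\le2$, $|\widehat P_z'|\le1$ and $T\ge1$.

*Step 4: Fano's inequality.* The sparse Varshamov–Gilbert bound gives a set $\mathcal V$ of $s$-sparse unit vectors with pairwise distances at least $1/2$ and $\log|\mathcal V|\ge c's\log(p/s)$, where $c'$ is universal. Let $\beta^*$ be uniform on $r\mathcal V$. Take as reference law the one under which the responses are i.i.d. $f*M_0$ and independent of the covariates. By (A.4), the mutual information between $\beta^*$ and the data is at most $Cn\mathcal E_1(T)/\tau$.

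If the constant $c$ in the theorem is small, this quantity plus $\log2$ is at most $\frac12\log|\mathcal V|$. By Fano's inequality, every estimator then has error at least $r/4$ with probability at least $1/2$. Since $1/2-1/20>1/4$, we obtain $R_n\ge r/5$. ∎

**Proof of Corollary 1.** Here $p/s\to\infty$ and $s\log(p/s)\asymp d$.

(1) If $\phi$ has unbounded support, then $\mathcal E(T)>0$ for every $T$. Theorem 1(a) gives $\limsup R_n\le C_1/T$ for every $T$. Otherwise $\mathcal E_1(T)=0$ for some $T\ge1$, and Theorem 2 gives $R_n\ge c\tau/T$.

(2) We have $T_n\to\infty$ and $\mathcal E\le\mathcal E_1$. For each fixed $j\ge1$ and large $n$, iteration gives $\mathcal E(B^{-j}T_n)\ge2^jd/n$ and $\mathcal E_1(B^jT_n)\le2^{-j}d/n$. Take $j$ large and apply Theorems 1(a) and 2.

(3) For large $T$, (OS) gives $\phi_T\asymp T^{-\nu}$ and $\mathcal E_1(T)\asymp T^{1-2\nu}$. Likewise (SS) gives $\phi_T\ge\exp(-CT^\nu)$ and $\mathcal E_1(T)\le\exp(-cT^\nu)$. Apply Theorems 1(b) and 2. ∎

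**Proof of Theorem 3.** To cover Theorem 4(1) as well, write $\eta=\kappa\ell/100$, where $\ell=1$ for now. Constants may depend on $\eta$ but not on $\tau$, and $\tau_0$ is chosen last. Note that $\tau\le\Lambda\le\min(\zeta,\sqrt\tau)$, and that $d/m\le\Lambda^2$ for $m\ge m_0$. Let $\mathcal U$ be the set of unit vectors with at most $3k$ nonzero entries.

**Lemma 1.** With probability at least $1-(n+p)^{-2}$, the following holds for every block $I$ of $m\ge m_0$ consecutive observations and every $\xi\in\mathcal U$. The block contains at most $2\tau m$ outliers, $m^{-1}\sum_I(\xi^\top x_i^\circ)^2\le1$, and
$$\frac1m\sum_{i\in I_1}(\xi^\top x_i^\circ)^2\le C\{t\log(e/t)+\Lambda^2\}\quad\text{if }I_1\subset I,\ |I_1|\le tm,\ 0<t\le1. \tag{A.5}$$
Moreover (2.4) is feasible. Every solution satisfies, with $\bar w_i=w_i1\{i\notin\mathcal O\}$,
$$\frac\kappa2\le\frac1m\sum_I\bar w_i(\xi^\top x_i)^2\le1,\qquad\frac1m\sum_Iw_i(\xi^\top x_i)^2\le C, \tag{A.6}$$
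$$\frac1m\sum_{I\cap\mathcal O}w_i|\xi^\top x_i|+\Big|\frac1m\sum_I\bar w_i\,\xi^\top x_i\Big|\le C\Lambda. \tag{A.7}$$

**Proof of Lemma 1.** There are at most $n^2$ blocks, and $1/4$-nets for all the supports in $\mathcal U$ have at most $e^{Cd}$ points in total. Because the order is random, a block contains more than $2\tau m$ outliers with probability at most $e^{-\tau m/3}$. Here $\tau m\ge C_0d$.

Sub-Gaussian and sub-exponential concentration, with a union bound, give $\max_i\|x_i^\circ\|_\infty\le3\sqrt L$. For $\widehat\Sigma=m^{-1}\sum_Ix_i^\circ x_i^{\circ\top}$ they also give
$$|\xi^\top(\widehat\Sigma-\Sigma)\xi|+\Big|\frac1m\sum_I\xi^\top x_i^\circ\Big|\le C\sqrt{\frac dm}\le C\Lambda,\qquad\max_{j,l}|(\widehat\Sigma-\Sigma)_{jl}|\le C\sqrt{\frac Lm}\le\frac\zeta s. \tag{A.8}$$
In particular $\xi^\top\widehat\Sigma\xi\le\log2+C\Lambda\le1$. Next, $\mathbb E\exp\sum_{I_1}(\xi^\top x_i^\circ)^2\le2^{|I_1|}$. Markov's inequality and a union bound over the nets and the subsets $I_1$ give (A.5).

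The choice $w_i=1\{i\notin\mathcal O\}$, $D=\widehat\Sigma-\Sigma$ solves (2.4). For any solution, $\|\xi\|_1^2\le3k$ implies
$$\frac1m\sum_Iw_i(\xi^\top x_i)^2\le\xi^\top\Sigma\xi+C\zeta. \tag{A.9}$$
Since $\sum_I(1-\bar w_i)\le4\tau m$, the vector $1-\bar w$ is an average of indicators of sets of size at most $5\tau m$. So (A.5) gives
$$\frac1m\sum_I(1-\bar w_i)(\xi^\top x_i^\circ)^2\le C\tau\log(1/\tau)\le C\zeta. \tag{A.10}$$
For small $\tau_0$, the bounds (A.8)–(A.10) give (A.6). Subtracting the contribution of the good points from (A.9) shows that $m^{-1}\sum_{I\cap\mathcal O}w_i(\xi^\top x_i)^2\le C\zeta$. By Cauchy–Schwarz, the first term of (A.7) is at most $(2\tau\cdot C\zeta)^{1/2}$. By (A.8), (A.10) and Cauchy–Schwarz, the second is at most $C\Lambda+(4\tau\cdot C\zeta)^{1/2}$. ∎

If the covariates are clean and $w\equiv1$, then (A.9) follows from the first part of (A.8). The second part, which is the only use of $m\ge C_0sd/\zeta^2$, is then unnecessary.

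We now condition on the covariates, the contamination and the order, and assume the event of Lemma 1. In each round we also condition on the earlier rounds, which involve none of the errors in the new blocks. Write
$$\Delta=\beta^*-\beta,\qquad\rho=\|\Delta\|_2,\qquad z_i=\Delta^\top x_i+\gamma_i,\qquad F=F_T,\qquad a=a_T,$$
so that $r_i=\varepsilon_i+z_i$. Call a round *accepted* if it reaches Step 3. Since $f\le1$ and $|\Psi|\le1$,
$$\mathbb E|\Psi\{T(\varepsilon+z)\}|^2\le\mathbb E|\Psi\{T(\varepsilon+z)\}|\le Cv_T,\qquad\text{and so }a\le Cv_T. \tag{A.11}$$

**Lemma 2.** Suppose $T\rho\le\sqrt\Lambda$. With probability at least $1-(n+p)^{-4}$ over the errors in $I'$, two statements hold. First, the round is accepted if $m\ge4v_Td/(\Lambda a)^2$. Second, if the round is accepted, there are $|b_0|\le2/T$ and $\ell_i\in[\ell,1]$ such that, for all $i\in I$,
$$|\mathbb EU_i|\le2/T,\qquad|\mathbb EU_i-b_0-\ell_iz_i|\le4\eta|z_i|+2|z_i|\,1\{T|z_i|>\eta\}. \tag{A.12}$$
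The expectations are over the errors in $I$.

**Proof of Lemma 2.** If $m\ge4v_Td/(\Lambda a)^2$, then $a\ge2\theta$, and $mv_T\ge d$ by (A.11) for small $\tau_0$. For both statements we may therefore assume $mv_T\ge d$.

Let $\mathbb P_m$ be the empirical law of the residuals in $I'$, and $\bar{\mathbb P}$ its expectation. The latter has a density bounded by one. Cut the line into $m$ intervals of $\bar{\mathbb P}$-mass $1/m$, and apply Bernstein's inequality to all unions of consecutive ones. By sandwiching, with the stated probability every interval $W$ satisfies
$$|\mathbb P_m(W)-\bar{\mathbb P}(W)|\le C\{(\bar{\mathbb P}(W)L/m)^{1/2}+L/m\}.$$
Now $\Psi(t)=-\int\operatorname{sgn}(h)\Psi'(h)1\{t\in W_h\}\,dh$, where $W_h=[0,h]$ for $h>0$ and $W_h=[h,0)$ for $h<0$. Also $|\Psi'(h)|\le C(1+|h|)^{-2}$, and $\bar{\mathbb P}\{r:T(r+\mu)\in W_h\}\le(1+|h|)v_T$. Integrating over $h$ gives
$$\sup_\mu|\widehat F(\mu)-\mathbb E\widehat F(\mu)|\le C(v_Td/m)^{1/2}=C\Lambda\theta .$$

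By (A.1), $|F'|\le2Ta$. Since $\mathbb E\widehat F(\mu)=m^{-1}\sum_{I'}F(z_i+\mu)$, Lemma 1 gives $|\mathbb E\widehat F-F|\le4\tau a+2T\rho a\le6\sqrt\Lambda\,a$. For small $\tau_0$ we conclude that
$$\sup_\mu|\widehat F(\mu)-F(\mu)|\le\eta(a+\theta)/10. \tag{A.13}$$
It follows that $|\hat c|\ge a-\eta(a+2\theta)/10$. This is at least $\theta$ when $a\ge2\theta$, which proves the first statement.

If the round is accepted, (A.13) implies $\theta\le2a$. Hence $|\hat c|\ge a/2$ and $|F(\hat\mu)/\hat c-1|\le\eta$. Write $F(z+\hat\mu)/\hat c=e^{\mathrm iTz}B(z)$. Then $|B|\le2$ and $|B(0)-1|\le\eta$. The spectrum of $B$ lies in $[-\eta T,\eta T]$, so $|B'|\le2\eta T$ by (A.1). Therefore
$$\begin{aligned}|e^{\mathrm iTz}B(z)-B(0)-\mathrm iTz|&\le|B(z)-B(0)|+|B(0)-1|\,|e^{\mathrm iTz}-1|+|e^{\mathrm iTz}-1-\mathrm iTz|\\&\le3\eta T|z|+\min(T^2z^2/2,\ 2T|z|).\end{aligned}\tag{A.14}$$
Since $\mathbb EU_i=T^{-1}\operatorname{Im}\{e^{\mathrm iTz_i}B(z_i)\}$, this proves (A.12) with $b_0=T^{-1}\operatorname{Im}B(0)$ and $\ell_i=1$. ∎

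**Lemma 3.** Suppose $T\rho\le\sqrt\Lambda$, the round is accepted, and (A.12) holds. With probability at least $1-(n+p)^{-4}$, the updated frequency $T^+$ and error $\rho^+$ satisfy
$$T^+\rho^+\le(1-\eta)T\rho+C_2\Lambda .$$

**Proof of Lemma 3.** Let $\mathbf g=m^{-1}\sum_Iw_iU_ix_i$ and $\Gamma=m^{-1}\sum_I\bar w_i\ell_ix_ix_i^\top$.

We first bound the random part of $\mathbf g$. Because $|\hat c|\ge\theta$, we have $|U_i|\le1/(T\theta)$, and (A.11) gives $\operatorname{Var}U_i\le Cv_T/(T\theta)^2$. The weights do not depend on the errors, and $w_i\|x_i\|_\infty\le3\sqrt L$. Apply Bernstein's inequality to each coordinate, using (A.6). With the stated probability, every $\xi\in\mathcal U$ satisfies
$$|\xi^\top(\mathbf g-\mathbb E\mathbf g)|\le\frac{C\sqrt s}{T\theta}\Big(\sqrt{\frac{v_TL}m}+\frac{L^{3/2}}m\Big)\le\frac C{T\theta}\sqrt{\frac{v_Td}m}=\frac{C\Lambda}T .$$
The second inequality uses $s\ge L$ and $mv_T\ge d$.

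For the mean, let $e_i=\mathbb EU_i-b_0-\ell_iz_i$. Then
$$\xi^\top(\mathbb E\mathbf g-\Gamma\Delta)=\frac1m\sum_{I\cap\mathcal O}w_i(\mathbb EU_i)\,\xi^\top x_i+\frac{b_0}m\sum_I\bar w_i\,\xi^\top x_i+\frac1m\sum_I\bar w_ie_i\,\xi^\top x_i .$$
By (A.7) and (A.12), the first two terms are at most $C\Lambda/T$ in absolute value. At most $m(T\rho/\eta)^2\le m\Lambda/\eta^2$ good points have $T|z_i|>\eta$. By (A.5), they contribute at most $\eta^2\rho^2/4$ to $m^{-1}\sum z_i^2$ when $\tau_0$ is small. Thus $(m^{-1}\sum_I\bar w_ie_i^2)^{1/2}\le5\eta\rho$. Cauchy–Schwarz and (A.6) now give
$$\sup_{\xi\in\mathcal U}|\xi^\top(\mathbf g-\Gamma\Delta)|\le5\eta\rho+C\Lambda/T .$$

Let $\mathcal S$ be the support of $\beta^*$, and $\mathcal S^+$ the set kept by $H_k$. Let $\mathcal J$ be their union with the support of $\beta$, so that $|\mathcal J|\le3k$. Put $\mathbf b=(\beta+\mathbf g)_{\mathcal J}$. By (A.6), the eigenvalues of $\Gamma_{\mathcal J\mathcal J}$ lie in $[\kappa\ell/2,1]=[50\eta,1]$. Hence
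$$\|\mathbf b-\beta^*\|_2\le\|\Delta-(\Gamma\Delta)_{\mathcal J}\|_2+\|(\mathbf g-\Gamma\Delta)_{\mathcal J}\|_2\le(1-45\eta)\rho+C\Lambda/T .$$
Every discarded entry is no larger than every kept entry, so
$$\|\mathbf b_{\mathcal S\setminus\mathcal S^+}\|_2^2\le\frac s{k-s}\|\mathbf b_{\mathcal S^+\setminus\mathcal S}\|_2^2\le\eta^2\|\mathbf b-\beta^*\|_2^2 .$$
The new error vector is $(\mathbf b-\beta^*)_{\mathcal S\cup\mathcal S^+}-\mathbf b_{\mathcal S\setminus\mathcal S^+}$. Therefore $\rho^+\le(1+\eta)\|\mathbf b-\beta^*\|_2$. The lemma follows because $(1+\eta)^2(1-45\eta)\le1-\eta$. ∎

We can now finish the proof of Theorem 3. Put $K=\max(1,C_2/\eta)$, and take $\tau_0$ so small that $K\Lambda\le\sqrt\Lambda$. Initially $T\rho\le\Lambda$. By Lemmas 2 and 3, each round preserves $T\rho\le K\Lambda$. There are at most $n/2$ rounds, so the total failure probability, including that of Lemma 1, is at most $(n+p)^{-1}$.

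It remains to show that the final frequency is at least $t_J$. Let $N_j$ be the $j$th summand in (3.1), which is nondecreasing in $j$. By Lemma 2, a round at frequency $t_j$ is rejected only if $m<N_j$. Hence $m\le2N_j$ at that frequency. The accepted rounds up to level $J$ use at most $4\sum_{j\le J}N_j$ observations. The block size doubles after each rejection, so the rejected rounds use at most $4N_J$. By (3.1), the data are not exhausted before level $J$ is passed. ∎

**Proof of Corollary 2.** We have
$$F_T(z)=\int_{-1}^1(1-|h|)\,\phi\{T(1+\eta h)\}\,e^{\mathrm iT(1+\eta h)z}\,dh. \tag{A.15}$$
Since $\phi$ has no zeros, $a_T>0$. As a supremum of continuous functions, $a_T$ is lower semicontinuous in $T$, and $a_T\to1$ as $T\to0$. So $a_T$ is bounded away from zero on bounded sets.

For large $T$, evaluate (A.15) at $z=-\mu_0$ under (OS), and at $z=0$ under (SS). This gives $S(T)\ge c\min(1,T^{1-2\nu})$ and $S(T)\ge c\exp(-CT^\nu)$, respectively.

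For $1\le t_J\le n$ we have $J=O(\log n)$. The terms $m_0$ and the levels with $t_j\le1$ therefore contribute $O(m_0\log n)=o(n)$ to (3.1). The other levels contribute at most $Cd\Lambda^{-2}t_J^{2\nu-1}$ under (OS), and at most $Cd\Lambda^{-2}\exp(Ct_J^\nu)$ under (SS). Since $\Lambda^2n/d\to\infty$, condition (3.1) holds with $t_J\asymp(\Lambda^2n/d)^{1/(2\nu-1)}$ and $t_J\asymp\{\log(\Lambda^2n/d)\}^{1/\nu}$, respectively. ∎

**Proof of Remark 3.** Here $\Lambda=\tau\sqrt{\log(1/\tau)}$. Under (SS), Theorem 2 gives $R_n\gtrsim\tau[\log\{n/(\tau d)\}]^{-1/\nu}$. For $\tau\ge(d/n)^{1/4}$, both this logarithm and $\log(\Lambda^2n/d)$ have the order of $\log(n/d)$.

For Laplace errors we sharpen (A.4). On $[-1,1]$ we have $f*M_0\ge f/2\ge c$, so the divergence is at most $C\int|\hat h_z|^2+C\tau^{-1}\int|\hat h_z'|^2$. Now $|\widehat P_z(u)-1|\le2|uz|$ and $|\widehat P_z'|\le2|z|$. Also $\hat g_T$ vanishes for $|u|\le T$, with $|\hat g_T|\le u^{-2}$ and $|\hat g_T'|\le C|u|^{-3}$. The divergence is thus at most $Cz^2T^{-1}\{1+1/(\tau T^2)\}$.

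Take $T=C'(\tau^2n/d)^{1/3}$ with $C'$ large. Then $\tau T^2\ge1$, and the mean divergence is at most $C\tau^2T^{-3}$, a small multiple of $d/n$. Step 4 of the proof of Theorem 2 gives $R_n\gtrsim\tau/T\asymp(\tau d/n)^{1/3}$. The upper bound of Corollary 2 is $(\Lambda d/n)^{1/3}$. ∎

**Proof of Theorem 4.** (1) Take $\ell=1/(3A^2)$, and condition also on the scales. The error densities are still bounded by one, so only Lemma 2 needs a new argument.

Let $F_i(z)=\mathbb E\Psi\{T(\varepsilon_i+z)\}$. By (A.15) and the assumptions on $\phi$, the number $a_i=F_i(0)$ equals $\sup|F_i|$ and lies in $[a/A,a]$. Let $\bar a$ be the average of the $a_i$ over $I'$. The argument for (A.13) gives $|\widehat F(0)-\bar a|\le\eta(a+\theta)/10$.

Acceptance therefore implies $\theta\le3Aa$. Whenever $\theta\le3Aa$, the last bound is at most $a/(2A)$, and so $a\le\hat c\le3Aa$. In particular, the round is accepted if $m\ge4v_Td/(\Lambda a)^2$.

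On acceptance, $\ell_i=a_i/\hat c\in[\ell,1]$ and $\mathbb EU_i=\ell_iT^{-1}\operatorname{Im}\{F_i(z_i)/a_i\}$. Apply (A.14) to $e^{\mathrm iTz}B(z)=F_i(z)/a_i$, for which $B(0)=1$. This gives (A.12) with $b_0=0$.

(2) Let $\psi$ be the density of $Z$, and let $t(z)$ be the total variation distance between $Z+z$ and $Z-z$. Then $t(z)\to0$ as $z\to0$. The density
$$\psi_z=\max\{\psi(\cdot-z),\psi(\cdot+z)\}/\{1+t(z)\}$$
can be written, for either sign, as $(1-\lambda_z)\psi(\cdot\mp z)+\lambda_zQ_z^\pm$. Here $\lambda_z=t(z)/\{1+t(z)\}$, and $Q_z^\pm$ is a probability law.

Let $\beta^*=\pm(r,0,\ldots,0)^\top$ and $z_i=rx_{i1}^\circ$, and keep all covariates. With probability $1-\lambda_{z_i}$, set $\gamma_i=0$ and $\sigma_i=\bar\sigma$. Otherwise set $\sigma_i=1$ and draw $\pm z_i+\gamma_i$ from $Q^\pm_{z_i}$. Under both signs, $y_i$ has conditional density $f*\psi_{z_i}$, so the data have the same law.

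By Chebyshev's inequality, $\mathbb E\lambda_{z_i}\le\sup_{|z|\le\sqrt r}t(z)+r$. This is at most $\tau/20$ for some $r\in(0,1]$ that does not depend on $n$. As in the proof of Theorem 2, enforcing $|\mathcal O|\le\tau n$ changes probabilities by at most $1/20$. Under one of the two signs, every estimator thus has error at least $r$ with probability at least $9/20$. ∎
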